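# Fully Smoothed ℓ₁-TV Models: Both Error Bounds from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Baus, Nikolova and Steidl bounded the error $e=\|\hat u-f\|_\infty$ between an image $f$ and the minimizer $\hat u$ of a fully smoothed ℓ₁-TV functional from above and below. We give a shorter proof of these bounds and of their dependence on the parameters. For their class of convex $\mathcal C^1$ potentials $\psi,\varphi$ and for weights at most one, evaluating the optimality condition at two pixels gives
$$\beta\eta\,\varphi'(\nu_f-2e)\le\psi'(e)\le\beta\eta .$$
Here $\beta$ is the regularization parameter, $\eta$ the total weight at an inner pixel, and $\nu_f$ the largest contrast of an inner local extremum of $f$. The known bounds follow by monotonicity. Unlike those bounds, the inequality needs neither small $\beta$ nor large $\nu_f$. For real-valued images with $\nu_f>0$ on a four-neighbor grid of size at least $5\times5$, it yields the best possible lower bound in terms of $\nu_f$.

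**Keywords** Smoothed ℓ₁-TV model · ℓ∞ error · Parameter choice · Convex optimization

## 1 Introduction

In [6], Nikolova, Wen and Chan used smooth versions of the $L_1$-TV functional [2] to order the pixels of a digital image for exact histogram specification. For this purpose the minimizer $\hat u$ should break ties between the gray values of the input $f$ while changing each value very little. This makes $e=\|\hat u-f\|_\infty$ the quantity to control. For quadratic data terms, an upper bound goes back to Nikolova [4]. Baus, Nikolova and Steidl [1, Theorems 1 and 2] treated a broad class of smooth models. Under a restriction on the regularization parameter, they proved $e\le b$ with $b$ independent of $f$. If $f$ has an inner extremum of contrast greater than $2b$, they also proved $e\ge\ell$, where $\ell$ tends to $b$ as the smoothing of the TV term vanishes.

Analytical properties of the model were later used in the fixed point algorithm of [5]. For the nonsmooth TV penalty on graphs, Chatterjee and Ghoshal [3] recently obtained exact pointwise formulas, which we do not use. The only earlier proof of the two-sided estimate for the smooth model that we know is the one in [1].

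That proof is elementary and proceeds in stages. It first expresses $e$ through the norm of an auxiliary vector and deduces $e\le b$. It then uses this bound to show that an extremum of contrast greater than $2b$ survives in $\hat u$. Finally it estimates the auxiliary vector at that pixel and converts the result into a bound on $e$.

We keep the ingredients of [1]: the optimality condition, the bound $|\varphi'|\le1$, and the triangle inequality at the extremum of largest contrast. Our change is to compare $\hat u$ with $f$ through the *unknown error $e$ itself*, rather than through a previously established bound. The stages then reduce to two evaluations of one equation. No auxiliary vector, norm identity or preparatory lemma is needed, and we never have to know whether the extremum survives. The resulting inequality is also stronger than the original bounds.

Section 2 fixes the model. Section 3 contains the complete proof of Theorems 1 and 2 of [1]. Section 4, which is not needed for that proof, derives a sharp lower bound and a parameter rule from the same inequality. Open questions are collected in Sect. 5.

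## 2 The Smoothed Model

We identify an $M\times N$ image with a vector $f\in\mathbb R^n$, $n=MN$, indexed by $\mathbb I_n$. The set $\mathbb I_n^{\rm int}$ of inner pixels is assumed to be nonempty. We write $j\sim i$ when $i$ and $j$ are neighbors. This relation is symmetric, and $\{j:j\sim i\}$ is the "double" neighborhood $\mathcal N_i^2$ of [1]. For $\beta>0$, let
$$J(u,f):=\sum_{i\in\mathbb I_n}\psi\big(u[i]-f[i]\big)+\beta\sum_{\{i,j\}:\,i\sim j}\varphi\big(\gamma_{i,j}(u[i]-u[j])\big),\tag{1}$$
where each pair of neighbors is counted once. As in the proofs in [1], the weights satisfy $0<\gamma_{i,j}=\gamma_{j,i}\le1$, and there is $\eta>0$ such that
$$\eta_i:=\sum_{j\sim i}\gamma_{i,j}\le\eta\quad\text{for all }i,\qquad \eta_i=\eta\quad\text{for }i\in\mathbb I_n^{\rm int}.\tag{2}$$
The four-neighbor grid $\mathcal N4$, with unit weights and no pairs across the image border, has $\eta=4$. Adding diagonal neighbors with weight $1/\sqrt2$ gives $\mathcal N8$, with $\eta=4+2\sqrt2$.

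The potentials $\psi=\psi(\cdot,\alpha_1)$ and $\varphi=\varphi(\cdot,\alpha_2)$ carry positive parameters, which we display only when they vary. Primes and inverses refer to the first variable. The hypotheses are those of [1]:

- **H0** Both $\psi$ and $\varphi$ are even and of class $\mathcal C^1$.
- **H1$^\psi$** $\psi'$ is a strictly increasing bijection from $\mathbb R$ to $(-Y,Y)$, where $0<Y\le\infty$.
- **H1$^\varphi$** $\varphi'$ is nondecreasing and tends to $1$ at $+\infty$.
- **H2$^\psi$** For some $0<T\le\infty$ and all $t\in(0,T)$, the value $\psi'(t,\alpha_1)$ is strictly decreasing in $\alpha_1$.
- **H2$^\varphi$** For all $t>0$, the value $\varphi'(t,\alpha_2)$ is continuous and nonincreasing in $\alpha_2$, and tends to $1$ as $\alpha_2\searrow0$.

**Remark 1** Under the first three hypotheses, $\psi'$ and $\varphi'$ are odd, $|\varphi'|\le1$, and $(\psi')^{-1}$ is continuous and strictly increasing. Being even and strictly convex, $\psi$ is coercive. Being even and convex, $\varphi$ is bounded below. Hence $J(\cdot,f)$ has exactly one critical point, which is its minimizer $\hat u$.

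The *contrast* of $f$ is
$$\nu_f:=\max_{i\in\mathbb I_n^{\rm int},\ \sigma=\pm1}\ \min_{j\sim i}\ \gamma_{i,j}\,\sigma\big(f[i]-f[j]\big).\tag{3}$$
The minimum is positive exactly when $i$ is a strict local maximum ($\sigma=1$) or a strict local minimum ($\sigma=-1$). If such an inner pixel exists, (3) is the quantity in [1, Eq. (14)], taken over all neighbors; see Remark 2. Otherwise (3) is nonpositive, while [1] assigns the value zero and asserts no lower bound.

## 3 Bounds for the ℓ∞-Error

All our estimates come from the following inequality.

**Theorem 1** *In the setting of Sect. 2, assume* H0, H1$^\psi$ *and* H1$^\varphi$. *For every $\beta>0$ and $f\in\mathbb R^n$, the error $e:=\|\hat u-f\|_\infty$ satisfies*
$$\beta\eta\,\varphi'(\nu_f-2e)\ \le\ \psi'(e)\ \le\ \beta\eta.\tag{4}$$

*Proof* The gradient of (1) vanishes at $\hat u$, and $\psi',\varphi'$ are odd. So for each pixel $i$ and each sign $\sigma$,
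$$\psi'\big(\sigma(f[i]-\hat u[i])\big)=\beta\sum_{j\sim i}\gamma_{i,j}\,\varphi'\big(\gamma_{i,j}\,\sigma(\hat u[i]-\hat u[j])\big).\tag{5}$$

Choose $(i,\sigma)$ with $\sigma(f[i]-\hat u[i])=e$. The left side of (5) is $\psi'(e)$. The right side is at most $\beta\eta$, because $\varphi'\le1$.

Now choose $(i,\sigma)$ attaining the maximum in (3). The left side is at most $\psi'(e)$. The right side is at least $\beta\eta\,\varphi'(\nu_f-2e)$, because the weights sum to $\eta$ and
$$\gamma_{i,j}\,\sigma(\hat u[i]-\hat u[j])\ge\gamma_{i,j}\,\sigma(f[i]-f[j])-2\gamma_{i,j}e\ge\nu_f-2e.\qquad\square$$

The next statement comprises Theorems 1 and 2 of [1]. If $T=\infty$, we read $\psi'(T,\alpha_1)$ as $Y$.

**Theorem 2** (Baus, Nikolova, Steidl) *In the setting of Sect. 2, assume* H0, H1$^\psi$, H1$^\varphi$ *and $\beta\eta<Y$. Put*
$$b:=(\psi')^{-1}(\beta\eta),\qquad c:=\varphi'(\nu_f-2b)\in[-1,1],\qquad \ell:=(\psi')^{-1}(c\beta\eta).$$

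(i) *We have $\ell\le\|\hat u-f\|_\infty\le b$.*

(ii) *Under* H2$^\psi$, *the bound $b$ is strictly increasing in $\alpha_1$ on the set where $\beta\eta<\psi'(T,\alpha_1)$. In particular, it is so on $(0,\infty)$ when this condition holds throughout.*

(iii) *Under* H2$^\varphi$ *and $\nu_f>2b$, the bound $\ell$ is nonincreasing in $\alpha_2$, and $\ell\nearrow b$ as $\alpha_2\searrow0$. For every $\varepsilon\in(0,1)$ and all sufficiently small $\alpha_2$,*
$$\|\hat u-f\|_\infty\ge(\psi')^{-1}\big((1-\varepsilon)\beta\eta\big).\tag{6}$$

*Proof* (i) The right half of (4) says $\psi'(e)\le\psi'(b)$, so $e\le b$. The left half then gives $\psi'(e)\ge\beta\eta\,\varphi'(\nu_f-2b)=\psi'(\ell)$, so $e\ge\ell$.

(ii) Let $\alpha_1<\tilde\alpha_1$ have bounds $b$ and $\tilde b$. The condition $\beta\eta<\psi'(T,\alpha_1)$ puts $b$ in $(0,T)$. Hence $\psi'(b,\tilde\alpha_1)<\psi'(b,\alpha_1)=\beta\eta=\psi'(\tilde b,\tilde\alpha_1)$, and so $b<\tilde b$.

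(iii) The number $\nu_f-2b$ is positive and independent of $\alpha_2$. By H2$^\varphi$, $c$ is nonincreasing in $\alpha_2$ and tends to $1$ as $\alpha_2\searrow0$. Since $(\psi')^{-1}$ is continuous and increasing, the claims about $\ell$ follow. Once $c\ge1-\varepsilon$, part (i) gives (6). □

This completes the proof of the main result of [1]. We add three comments.

- The condition $\gamma_{i,j}\le1$ was used only for the left half of (4). As in [1], the upper bound and part (ii) hold for all positive symmetric weights satisfying (2).
- The restrictions $\beta\eta<Y$ and $\nu_f>2b$ play no role in the analysis of the minimizer. The first makes $b$ well defined, and the second makes $c$ tend to $1$.
- Parts (ii) and (iii) only unwind the hypotheses H2, as in [1]. In particular, (ii) is a direct form of the argument for Lemma 2 there.

**Remark 2** Formula (14) of [1] is printed with the neighborhood $\mathcal N_i$ that lists each pair once. However, the proof there applies the contrast estimate to every $j\in\mathcal N_i^2$, and [1, Sect. 5] also uses all neighbors. We have followed this reading in (3), because the lower bound is false with one-sided neighborhoods.

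To see this, take $f(x,y)=2(x+y)$ on a $3\times3$ grid with $\mathcal N4$. Let $\psi(t)=t^2/2$ and $\beta=1/8$, so that $b=1/2$. Let $\varphi$ be the Huber function with $\varphi'(t)=\max\{-1,\min\{t,1\}\}$. Using only the neighbors $(x+1,y)$ and $(x,y+1)$ would give contrast $2$ and $\ell=1/2$. But $e\le1/2$ forces all forward differences of $\hat u$ to be at least $1$. Each summand in (5) is then $\pm1$, and opposite neighbors cancel. Thus $e\le2\beta=1/4$.

## 4 Sharpness and Explicit Parameter Estimates

Replacing $e$ by $b$ on the left of (4) loses information. To retain it, fix $\nu>0$ and consider
$$g_\nu(t):=\psi'(t)-\beta\eta\,\varphi'(\nu-2t).$$
Under H0, H1$^\psi$ and H1$^\varphi$, this function is continuous and strictly increasing, with $g_\nu(0)\le0<g_\nu(\nu/2)$. Let $\lambda(\nu)\in[0,\nu/2)$ be its unique zero.

**Theorem 3** *Under the assumptions of Theorem 1, every $f$ with $\nu_f>0$ satisfies $\|\hat u-f\|_\infty\ge\lambda(\nu_f)$. For $\mathcal N4$ with $M,N\ge5$ and any $\nu>0$, equality holds for some real-valued image with $\nu_f=\nu$.*

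*Proof* The left half of (4) reads $g_{\nu_f}(e)\ge0$, which proves the bound.

For equality, write $\lambda=\lambda(\nu)$ and $a=\nu/2-\lambda>0$, so that $\psi'(\lambda)=\beta\eta\,\varphi'(2a)$. By (2), there are $\rho_i\in[0,\lambda]$ with $\psi'(\rho_i)=\beta\eta_i\,\varphi'(2a)$, and $\rho_i=\lambda$ at inner pixels. Let $s\in\{-1,1\}^n$ be a checkerboard pattern and set
$$f[i]:=(a+\rho_i)\,s[i].$$
The vector $as$ solves (5). Hence $\hat u=as$ and $e=\lambda$. For $j\sim i$ we have
$$s[i]\big(f[i]-f[j]\big)=2a+\rho_i+\rho_j\in(0,\nu],$$
with value $\nu$ when both pixels are inner. The pixel $(3,3)$ and its four neighbors are inner, so $\nu_f=\nu$. □

A prescribed lower bound can be enforced without computing $\lambda$.

**Corollary 1** *Assume* H0, H1$^\psi$, H1$^\varphi$ *and $\beta\eta<Y$. Given $0<\tau<\min\{b,\nu_f/2\}$, put*
$$z:=\nu_f-2\tau>0,\qquad\kappa:=\psi'(\tau)/(\beta\eta)\in(0,1).$$
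*If $\varphi'(z,\alpha_2)\ge\kappa$, then $\tau\le\|\hat u-f\|_\infty\le b$. Consequently, under* H2$^\varphi$ *and $\nu_f\ge2b$, the error tends to $b$ as $\alpha_2\searrow0$.*

*Proof* The condition says $g_{\nu_f}(\tau)\le0$, so $\tau\le\lambda(\nu_f)\le e\le b$. Under H2$^\varphi$ it holds for all small $\alpha_2$. If $\nu_f\ge2b$, every $\tau\in(0,b)$ is admissible. □

Table 1 solves the condition for the potentials $\varphi$ considered in [1].

**Table 1** Values of $\alpha_2$ that guarantee $\tau\le e\le b$ in Corollary 1

| $\varphi(t)$ | $\varphi'(z)$ | Condition |
|---|---|---|
| $\sqrt{t^2+\alpha_2}$ | $z/\sqrt{z^2+\alpha_2}$ | $\alpha_2\le z^2(\kappa^{-2}-1)$ |
| $\lvert t\rvert-\alpha_2\log(1+\lvert t\rvert/\alpha_2)$ | $z/(\alpha_2+z)$ | $\alpha_2\le z(\kappa^{-1}-1)$ |
| $\alpha_2\log\cosh(t/\alpha_2)$ | $\tanh(z/\alpha_2)$ | $\alpha_2\le z/\operatorname{atanh}\kappa$ |
| scaled Huber function | $\min\{1,z/\alpha_2\}$ | $\alpha_2\le z/\kappa$ |

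The endpoint $\nu_f=2b$, which [1] excludes, is relevant for the standard choice $b=1/2$. With $\mathcal N4$, every integer-valued image that has a strict inner local extremum satisfies $\nu_f\ge1$. Under the hypotheses of the corollary, including H2$^\varphi$, the error therefore tends to $1/2$ for all such images.

## 5 Conclusions and Open Questions

The upper and lower bounds of [1] come from the same equation (5), evaluated at the pixel of largest error and at the pixel of largest contrast. Leaving the error as an unknown shortens the argument. On $\mathcal N4$ grids of size at least $5\times5$, it also gives the optimal lower bound over real-valued images of a given positive contrast.

The extremal image in Theorem 3 relies on a checkerboard coloring, and the graph $\mathcal N8$ is not bipartite. We have not determined the optimal lower bound for $\mathcal N8$, nor the optimal bound when only integer-valued images are allowed.

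## References

1. Baus, F., Nikolova, M., Steidl, G.: Fully smoothed ℓ₁-TV models: bounds for the minimizers and parameter choice. J. Math. Imaging Vis. **48**, 295–307 (2014)
2. Chan, T., Esedoglu, S.: Aspects of total variation regularized $L^1$ function approximation. SIAM J. Appl. Math. **65**, 1817–1837 (2005)
3. Chatterjee, S., Ghoshal, D.: Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287 (2026)
4. Nikolova, M.: Analytical bounds on the minimizers of least squares. Inverse Probl. Imaging **1**(4), 661–677 (2007), as cited in [1]
5. Nikolova, M., Steidl, G.: Fast ordering algorithm for exact histogram specification. IEEE Trans. Image Process. **23**, 5274–5283 (2014)
6. Nikolova, M., Wen, Y.-W., Chan, R.: Exact histogram specification for digital images using a variational approach. J. Math. Imaging Vis. (2012). doi:10.1007/s10851-012-0401-8
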